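\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Robustly Learning Intersections of {\em Many} Halfspaces:\\
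Polynomial Time with Near-Optimal Membership Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agnostic learning of intersections of $k$ general halfspaces under the Gaussian distribution on $\R^d$, where $k$ may be large. Previous robust learners for this class, with or without queries, take superpolynomial time. We give an algorithm that runs in $\poly(d,k,1/\eps)$ time, makes $\tilde O(kd+k/\eps)$ membership queries, and outputs an intersection of $\tilde O(k)$ halfspaces with error $\opt\cdot\polylog(k/\opt)+\eps$. It needs no assumption on the biases of the halfspaces or the angles between them. The query bound is optimal up to logarithmic factors, even for inefficient and improper learners. We also show that an active learner with a pool of polynomial size needs $\tilde\Omega(kd/\eps)$ label queries, which is the passive rate. Hence the separation between the two query models, proved for one halfspace by Diakonikolas, Kane, and Ma, holds for polytopes with any number of facets and is attained in polynomial time.
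\end{abstract}

\section{Introduction}

A learner can obtain labels in three standard ways. It can receive random labeled examples, as in the PAC model~\cite{Val84}. It can choose which points of a random unlabeled pool to have labeled, which is known as making {\em label queries}~\cite{MN98}. Or it can ask for the labels of points that it constructs itself, which is known as making {\em membership queries} (MQs)~\cite{Ang88}. A basic question is how much each form of access saves, in labels and in running time, when some labels are adversarially corrupted.

Diakonikolas, Kane, and Ma~\cite{DKM24} answered this question for one general halfspace under the Gaussian distribution. If the smaller class has mass $p$, then a learner with a pool of polynomial size needs $\tilde\Omega(d/p)$ label queries. With MQs, error $O(\opt)+\eps$ is achievable in polynomial time using $\tilde O(\min\{1/p,1/\eps\}+d)$ queries. The cost of finding a rare example is thus added to the dimension instead of being multiplied by it.

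Rare halfspaces are unavoidable when the target is an intersection of $k$ halfspaces, since a typical facet is then responsible for at most about $1/k$ of the mass. For this class much less is known. With exact labels and bounded precision, polytopes can be learned from MQs by binary search for their facets~\cite{Bau91,KP98}, but such searches do not tolerate adversarial noise. The known robust learners are listed in Table~\ref{tab}. None of them runs in time polynomial in $d$, $k$ and $1/\eps$, even when the error may exceed $\opt$ by a factor of $k$. The recent proper learner of~\cite{TV26} ends with an exhaustive search and is also superpolynomial.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Reference & Access & Running time & Error\\
\hline
\cite{KOS08} & examples & $d^{O(\log (k)/\eps^4)}$ & $\opt+\eps$\\
\cite{DKS18} & examples & $\poly(dk/\eps)+(k/\eps)^{O(k^2)}$ & $\tilde O(k^{4/11}\opt^{1/11})+\eps$\\
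\cite{DIKZ25} & examples & $\poly(d)\,2^{\poly(k/\eps)}$ & $k\cdot\tilde O(\opt)+\eps$\\
\cite{DKM26} & examples & $\poly_{k,c}(d)\,2^{\polylog_{k,c}(1/\eps)}$ & $(1+c)\opt+\eps$\\
\cite{DKKTZ23} & MQs & $\poly(d)\,2^{\poly(\log (k)/\eps)}$ & $\opt+\eps$\\
Theorem~\ref{th main} & MQs & $\poly(d,k,1/\eps)$ & $\opt\cdot\polylog(k/\opt)+\eps$\\
\hline
\end{tabular}
\caption{Robust learners for intersections of $k$ halfspaces under the Gaussian distribution. The result of~\cite{DKM26} also covers log-concave marginals.}\label{tab}
\end{table}

We first determine how many queries one could hope to use.

\begin{theorem}[Main Lower Bound]\label{th low}
There are absolute constants $c,C>0$ such that the following holds. Let $\Lambda=\ln(2k/\eps)$, and suppose that $\eps\le c/\Lambda$ and $d\ge C\Lambda^3$. Let $\A$ be a learner for intersections of $k$ halfspaces that, whenever $\opt\le e^{-d/(32\Lambda^2)}$, outputs with probability at least $2/3$ a hypothesis of any form with error at most $\eps$.
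\begin{enumerate}[nosep]
\item If $\A$ uses membership queries, then it makes $\Omega\big(kd/\Lambda+k/(\eps\sqrt\Lambda)\big)$ of them.
\item If $\A$ uses label queries on a pool of $m$ points, then it makes $\Omega\big(kd/(\eps\Lambda^{5/2}\ln(mkd/\eps))\big)$ of them.
\end{enumerate}
\end{theorem}

At this noise level $\tilde O(kd/\eps)$ random examples suffice, so a pool of polynomial size saves only logarithmic factors. Our main result is that the bound for MQs is attained by a robust polynomial-time algorithm.

\begin{theorem}[Main Algorithmic Result]\label{th main}
There is an algorithm that, given $k$, $\eps,\delta\in(0,1/2)$, and membership query access to an arbitrary labeling function on $\R^d$, makes
\[
k\,(d+1/\eps)\cdot\polylog\big(k/(\eps\delta)\big)
\]
queries and runs in $\poly(d,k,1/\eps,\log(1/\delta))$ time. It outputs an intersection $P$ of $k\cdot\polylog(k/\eps)$ halfspaces such that, with probability at least $1-\delta$,
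\[
\err(P)\le \opt\cdot\polylog(2k/\opt)+\eps .
\]
Here $\opt$ is the least error of an intersection of $k$ halfspaces under $N(0,I)$.
\end{theorem}

\paragraph{Running Time {\em vs} Error Guarantee}
Theorem~\ref{th main} tolerates a noise rate of $1/\polylog(k)$. This is far more than the mass of a typical facet, so the adversary can erase many facets and insert false ones. The price is a polylogarithmic factor in the error, whose exponent is large ($89$) and has not been optimized. For $k=1$, the algorithm of~\cite{DKM24} loses only a constant factor. We do not know whether a factor independent of $k$ is achievable in polynomial time. For proper learners, error $\opt+\eps$ is already hard for $k=1$, under the small-set expansion hypothesis~\cite{DKKTZ23}.

\paragraph{Optimality of the Query Bound and Size of the Hypothesis}
By Theorem~\ref{th low}, both terms of our query bound are necessary up to logarithmic factors. The hypothesis is itself a polytope with nearly $k$ facets. Theorem~\ref{th main} is therefore also a bicriteria algorithm for the polyhedral approximation problem of~\cite{DNS23}. Given an oracle for any set within Gaussian distance $\eps$ of a polytope with $k$ facets, it finds a polytope with $\tilde O(k)$ facets within distance $\eps\cdot\polylog(k/\eps)$.

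\subsection{Preliminaries}

\paragraph{Basic Notation}
We write $\gamma$ for $N(0,I_d)$ and $\gamma_C$ for $\gamma$ conditioned on a set $C$. The {\em centroid} and {\em covariance} of $C$ are those of $\gamma_C$. We write $|v|$ for the Euclidean norm and $\norm{v}_B=\sqrt{v^\top Bv}$. A {\em $k$-polytope} is an intersection of at most $k$ closed halfspaces, and may be unbounded or empty. We identify a set with the hypothesis that equals $+1$ on it and $-1$ elsewhere. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and tildes hide logarithmic factors. Running times are for exact real arithmetic.

\paragraph{Problem Definitions}
We use the two models of~\cite{DKM24}.

\begin{definition}[Learning Polytopes with Queries]
A labeling function assigns to each $x\in\R^d$, measurably, a random variable $y(x)\in\{\pm1\}$. For a set $P$, $\err(P)$ is the probability that $P$ disagrees with $y(x)$ for $x\sim\gamma$, and $\opt$ is the infimum of $\err$ over $k$-polytopes. A membership query returns an independent copy of $y(x)$ at any point $x$. A label query does the same, but $x$ must belong to a given pool of $m$ independent samples from $\gamma$.
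\end{definition}

\paragraph{Standard Facts}
Parts (a)--(d) of the next fact are, in order, the Pr\'ekopa--Leindler inequality, the inequalities of Brascamp--Lieb~\cite{BL76} and Talagrand~\cite{Tal96}, Gr\"unbaum's inequality for log-concave measures~\cite{LV07}, and the usual tail and small-ball bounds~\cite{LV07,CW01}.

\begin{fact}\label{fact lc}
Let $C$ be closed and convex, with $\gamma(C)>0$, centroid $c$ and covariance $\Sigma$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\gamma((1-\lambda)C+\lambda C')\ge\gamma(C)^{1-\lambda}\gamma(C')^{\lambda}$ for convex $C'$ and $\lambda\in(0,1)$.
\item $\Sigma\preceq I$. Both $|c|^2$ and $\E_{g\sim\gamma}\dist(g,C)^2$ are at most $2\ln(1/\gamma(C))$.
\item Every closed halfspace containing $c$ has $\gamma_C$-measure at least $1/e$.
\item If $f$ is affine and $s^2=\E_{\gamma_C}f^2>0$, then $\gamma_C(|f|>ts)\le2e^{-\Omega(t)}$ and $\gamma_C(|f|\le ts)=O(t)$.
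\item If $f$ is affine and nonnegative on $C$, then $\norm{\nabla f}_\Sigma\le(\E_{\gamma_C}f^2)^{1/2}=O(f(c))$. If $c^*$ is the centroid of a subset of $C$ with at least half its measure, then $\Omega(f(c))\le f(c^*)\le2f(c)$.
\item $C$ contains the ball of radius $\gamma(C)/2$ around $c$.
\end{enumerate}
\end{fact}

Part (e) follows from the small-ball bound in (d). For (f), let $f\ge0$ on $C$ be affine with $|\nabla f|=1$. Then $\gamma(0\le f\le\gamma(C))\le\gamma(C)/2$, so $f(c)\ge\gamma(C)/2$.

\begin{fact}[Nazarov~\cite{Naz03}; see~\cite{KOS08,CCK17}]\label{fact naz}
Let $Q=\{g:\nu_l\cdot g+t_l\ge0,\ l\le k\}$, with distinct constraints and $|\nu_l|=1$. Let $\beta_l$ be the Gaussian surface measure of the $l$-th facet. Then $\sum_l\beta_l=O(\sqrt{\ln 2k})$.
\end{fact}

Since $\partial\gamma(Q)/\partial t_l=\beta_l$, moving each $t_l$ by at most $s$ changes $\gamma(Q)$ by $O(s\sqrt{\ln2k})$. The bound $\beta_l\le e^{-t_l^2/2}$ and the divergence theorem give, respectively,
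\begin{equation}\label{eq chow}
\sum_l\beta_l|t_l|=O(\ln 2k),\qquad \E_{g\sim\gamma}[g\,\mathbf 1_Q(g)]=\sum_l\beta_l\nu_l .
\end{equation}

\section{Lower Bounds on Query Complexity: Proof of Theorem~\ref{th low}}

The hard instance has $k$ independent random facets, each cutting off mass about $\eps/k$. A learner must locate most of them. It can therefore be used to find points beyond one hidden facet, and we bound the cost of this task by the decision tree argument of~\cite{DKM24}.

Let $p=20\eps/k$, and let $t$ satisfy $\Pr[N(0,1)>t]=p$. Then $1\le t^2\le2\Lambda$ and $\kappa:=e^{(1-t^2)/2}=O(tp)$. For a unit vector $v$, put $H(v)=\{x:v\cdot x>t\}$. Draw $v_1,\dots,v_k$ independently and uniformly from the sphere, and write $H_i=H(v_i)$. Let $B=\{x:|x|^2\le d(1+t^{-2})\}$. We label $x$ negative if and only if $x\in B\cap\bigcup_iH_i$. By the chi-squared tail bound,
\[
\opt\le1-\gamma(B)\le e^{-d/(8t^4)}\le e^{-d/(32\Lambda^2)}\le p^2 .
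\]

\begin{lemma}\label{lm search}
Let $X\subseteq\R^d$ be such that any $r$ distinct points of $X$ satisfy $|x_1+\dots+x_r|^2\le rd(1+t^{-2})$, and let $v$ be uniform on the sphere. Then any $r$ given points of $X$ all lie in $H(v)$ with probability at most $\kappa^r$. An algorithm that adaptively tests $q$ points of $X$ for membership in $H(v)$ finds $r$ members with probability at most $(eq\kappa/r)^r$.
\end{lemma}

\begin{proof}
If all $r$ points lie in $H(v)$, then $v\cdot\sum_jx_j>rt$. For a unit vector $u$ we have $\Pr[v\cdot u\ge s]\le e^{-ds^2/2}$~\cite{Bal97}. The probability is thus at most $\exp(-rt^2/(2+2t^{-2}))\le\kappa^r$. Once its coins are fixed, the algorithm is a decision tree. At most $\binom qr$ paths end with the discovery of an $r$-th member, and each path determines the $r$ members.
\end{proof}

\begin{lemma}\label{lm locate}
Let $U$ be the negative region of the output of $\A$, and let $U_i=U\setminus\bigcup_{j\ne i}H_j$. With probability at least $0.6$, we have $\gamma(U)\le22\eps$, and at least $0.7k$ indices $i$ satisfy $\gamma(U_i\cap H_i)\ge p/2$.
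\end{lemma}

\begin{proof}
Lemma~\ref{lm search} with $X=B$ and $r=1$ gives $\E\sum_{i\ne j}\gamma(H_i\cap H_j)\le k^2(\kappa^2+p^2)=O(t^2\eps^2)\le\eps/100$. So with probability at least $0.6$, this sum is at most $\eps$ and $\A$ succeeds. In that case $\gamma(U\triangle\bigcup_iH_i)\le2\eps$. Hence $\gamma(U)\le22\eps$ and $\sum_i\gamma(U_i\cap H_i)\ge kp-3\eps=0.85kp$. Each term is at most $p$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th low}]
Suppose that $\A$ makes at most $q$ queries. Given a hidden uniform $v$, we search for $r$ points of $H(v)$ as follows. Choose $i$ uniformly, set $v_i=v$, draw the other $v_j$, and simulate $\A$. Each query of $\A$ needs at most one test of a point of $B$. Then draw $30kr$ points from $\gamma_{U_i}$ and test those in $B$. By Lemma~\ref{lm locate}, with probability at least $0.42$ we have $\gamma(U_i)\ge p/2$ and $\gamma_{U_i}(H(v)\cap B)\ge1/(3k)$. By a Chernoff bound, the search finds $r$ points with probability at least $0.4$.

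For membership queries, take $r=1$ and $X=B$. Lemma~\ref{lm search} gives $q+30k=\Omega(1/\kappa)=\Omega(k/(t\eps))$. Since $t\eps$ is below a small constant, $q=\Omega(k/(t\eps))$.

For label queries, let $\bar m=m+\lceil600kd/p\rceil$ and $r=\lfloor d/(16t^4\ln\bar m)\rfloor$. If $r=0$, the claim follows from the previous paragraph. Otherwise let $X$ be a pool of $\bar m$ points, and give $m$ of them to $\A$. When $\gamma(U_i)\ge p/2$, the others supply the $30kr$ samples from $\gamma_{U_i}$ with probability at least $0.99$. The pool violates the hypothesis of Lemma~\ref{lm search} with probability at most $\bar m^re^{-d/(8t^4)}\le0.01$. Therefore $(e(q+30kr)\kappa/r)^r\ge1/3$, which gives $q=\Omega(rk/(t\eps))$ and proves the second item.

It remains to show that $q=\Omega(kd/t^2)$ for membership queries. Fix the coins of $\A$ so that the conclusion of Lemma~\ref{lm locate} still holds with probability at least $0.6$. There are at most $2^q$ possible outputs. Fix one of them with $\gamma(U)\le22\eps$, and let $F(v)=\gamma(U\cap H(v))/p$. Then $\E F\le(22\eps\kappa+p^2)/p\le1/4$. Also, $F$ is $O(t)$-Lipschitz, since rotating $v$ at unit speed moves mass across $\partial H(v)$ at rate $O(e^{-t^2/2})$. Concentration on the sphere gives $\Pr[F\ge1/2]\le e^{-\Omega(d/t^2)}$. The $v_i$ are independent, so $0.6\le2^q\,2^k\,e^{-\Omega(kd/t^2)}$.
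\end{proof}

\section{Robust Learning of Polytopes with Queries: Proof of Theorem~\ref{th main}}\label{sec alg}

We assume in this section that we know a power of two $\eta\le 1$ such that some $k$-polytope $K$ has $\err(K)\le\eta$. This assumption is removed in Appendix~\ref{app main}. Let $L=\lceil C\ln(2k/\eta)\rceil$ for a large absolute constant $C$, and set
\[
\rho=L^{-2},\qquad\alpha=L^{-5},\qquad\zeta=L^{-22},\qquad\mu=L^{-68},\qquad N=kL^{70}.
\]
We often use that $L$ exceeds any given absolute constant and that $e^{-L}\le(\eta/2k)^C$.

\begin{algorithm}[h]
\caption{\textsc{Learn Polytope} (Learning with a known noise bound)}\label{alg main}
\begin{algorithmic}[1]
\State\textbf{Input:} $k$, $\eta$ \qquad \textbf{Output:} a polytope $P=\{z:a_j(z)\ge0\text{ for all }j\}$
\State $P\gets\R^d$
\For{$L^4$ phases}
\State Run \textsc{Trial}$(P)$ (Algorithm~\ref{alg trial}) until $N$ trials are accepted. Each returns an affine function, called a {\em cut}. If this takes more than $N/\eta$ trials, skip the phase.
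\State Query $N/\eta$ fresh points from $\gamma$. For a set $S$ of cuts, let $\cost(S)$ be the fraction of these points that have label $+1$, lie in $P$, and make some cut in $S$ negative.
\State Find $S$ maximizing $|S|/N-\frac{\mu}{16\eta}\cost(S)$. \label{line filter}
\State Add the constraint $a\ge0$ to $P$ for every nonconstant $a\in S$.
\EndFor
\State\Return $P$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th known}
Algorithm~\ref{alg main} makes $k(d+1/\eta)L^{O(1)}$ queries, runs in polynomial time, and returns a $kL^{74}$-polytope $P$. With probability at least $2/3$, $\min\{\err(P),\err(\emptyset)\}\le L^{89}\eta$.
\end{theorem}

The algorithm does not try to recover the facets of $K$, which the noise may have destroyed. It uses the fact, visible in~\eqref{eq chow}, that the Chow vector of $K$ under any Gaussian is a nonnegative combination of facet normals. It is therefore the normal of an inequality that is valid for $K$. We estimate such vectors from smoothed labels, as in~\cite{DKKTZ23,DKM24}, using small Gaussians whose shape is adapted to the current polytope $P$.

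A single cut need not remove much of $P\setminus K$. We show instead that it narrows the room that $P$ leaves around some facet of $K$, and that this can happen only $O(L^2)$ times per facet (Section~\ref{sec progress}). A $1/\poly(L)$ fraction of the accepted trials produce such a cut (Section~\ref{sec cut}). The other cuts can be arbitrary, and Line~\ref{line filter} limits the harm that they do (Section~\ref{sec filter}).

The error bound in Theorem~\ref{th known} holds for $\emptyset$ unless $\eta\le L^{-89}$ and $\gamma(K)>2L^{88}\eta$. We assume both from now on.

\subsection{Measuring Progress}\label{sec progress}

Let $b$ be the centroid of $K$. Write $K=\{z:G_i(z)\le1\text{ for all }i\}$, where the $G_i$ are distinct nonconstant affine functions with $G_i(b)=0$, and let $G=\max_iG_i$. We call $P$ {\em admissible} if it has at most $e^L/4$ constraints and $\gamma(K\setminus P)\le\gamma(K)/10$. By Fact~\ref{fact lc}(c), every constraint $a_j$ of an admissible $P$ has $a_j(b)>0$. Define
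\[
W_i=\{z\in P:\ 1\le G_i(z)=G(z)\le1+\alpha\},\qquad w_i=\gamma(W_i),\qquad w=\sum_iw_i .
\]
The {\em cells} $W_i$ are polytopes. Up to a null set, they partition the part of $P$ that lies in a thin shell outside $K$. They can only shrink as the algorithm runs. The next lemma, proved in Appendix~\ref{app shell}, shows that it is enough to make $w$ small.

\begin{lemma}\label{lm shell}
If $P$ is admissible, then $\min\{\gamma(K),\gamma(P\setminus K)\}\le L^8w+\eta$.
\end{lemma}

Let $\pi_i(z)=b+(z-b)/G_i(z)$. If $P$ is admissible, this map sends $W_i$ into $P\cap K$.

\begin{definition}[Safe Cuts and Hits]\label{def hit}
Let $P$ be admissible. A cut $a$ is {\em safe} if $\gamma(P\cap K\cap\{a<0\})\le e^{-L^2/2}$.

Suppose that $w_i\ge\eta/k$. A {\em reference point} of $W_i$ is a point $\pi_i(c^*)$, where $c^*$ is the centroid of a closed convex subset of $W_i$ with measure at least $w_i/2$. A nonconstant cut $a$ {\em hits} $i$ if there is a matrix $M\succeq I$ such that every reference point $o$ of $W_i$ satisfies
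\[
\norm{\nabla a_j}_{M^{-1}}\le L^9a_j(o)\ \text{ for all constraints $a_j$ of $P$},\qquad\norm{\nabla a}_{M^{-1}}\ge L^{11}a(o).
\]
\end{definition}

Thus, in a suitable metric, the new constraint is much closer to $o$ than all the old ones. We bound the number of hits by a version of the standard determinant potential argument. The dimension does not appear in it, because a set of large Gaussian measure cannot be very thin in many directions.

\begin{lemma}\label{lm det}
Let $C$ be convex with $\gamma(C)\ge e^{-L}$ and covariance $\Sigma$. Suppose that $p_1,\dots,p_{2L}$ satisfy $\norm{p_r}_\Sigma\le s$, where $s\ge1$, and let $B_r=I+\sum_{j\le r}p_jp_j^\top$. Then $\norm{p_r}_{B_{r-1}^{-1}}\le es$ for some $r$.
\end{lemma}

\begin{proof}
Let $T=s^{-2}\sum_rp_rp_r^\top$, and let $c$ be the centroid of $C$. A Gaussian integral, followed by Jensen's inequality under $\gamma_C$, gives
\[
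\det(I+T)^{-1/2}\ge\E_{g\sim\gamma}\,e^{-\norm{g-c}_T^2/2}\ge\gamma(C)\,e^{-\mathrm{tr}(T\Sigma)/2}\ge e^{-2L}.
\]
As $T$ has rank at most $2L$, we get $\prod_r(1+\norm{p_r}^2_{B_{r-1}^{-1}})=\det B_{2L}\le s^{4L}\det(I+T)\le(es)^{4L}$.
\end{proof}

\begin{lemma}\label{lm hits}
If $P$ stays admissible, then for each $i$ at most $2L^2$ phases add a cut that hits $i$.
\end{lemma}

\begin{proof}
At the start of such a phase $w_i\in[\eta/k,1]$, and this interval is covered by $L$ dyadic ranges. Suppose that $2L+1$ such phases start with $w_i$ in the same range. Let $W^*$ be the cell $W_i$ at the start of the last one, with centroid $c^*$ and covariance $\Sigma$. Then $o=\pi_i(c^*)$ is a reference point in all of these phases.

Take a hitting cut $a^{(r)}$ from each of the first $2L$ phases. It is nonnegative on $W^*$ and positive at $b$, so $a^{(r)}(o)\ge a^{(r)}(c^*)/2>0$. By Fact~\ref{fact lc}(e), the vectors $p_r=\nabla a^{(r)}/a^{(r)}(o)$ have $\norm{p_r}_\Sigma=O(1)$. Lemma~\ref{lm det} gives an $r$ with $\norm{p_r}_{B_{r-1}^{-1}}=O(1)$.

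Let $M$ be the matrix of the $r$-th hit. For $j<r$, the cut $a^{(j)}$ was already a constraint at that time, so $p_jp_j^\top\preceq L^{18}M$. Hence $B_{r-1}\preceq L^{20}M$ and $\norm{p_r}_{B_{r-1}^{-1}}\ge L^{-10}\norm{p_r}_{M^{-1}}\ge L$. This is a contradiction.
\end{proof}

\subsection{Finding a Good Cut}\label{sec cut}

A trial draws a point $x$ of $P$ and builds an ellipsoid at $x$ from $2L$ nearby constraints. It plays the role of the Dikin ellipsoid in sampling~\cite{KN12} and of the Macbeath region in polytope approximation~\cite{AFM17}. We choose the constraints using exponential shifts, as in the random partitions of~\cite{MPX13}, so that nearby points usually get exactly the same ellipsoid. This will let us bound the noise that the queries see.

\begin{algorithm}[h]
\caption{\textsc{Local Metric} (An ellipsoid at an interior point of $P$)}\label{alg metric}
\begin{algorithmic}[1]
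\State\textbf{Input:} $x\in\mathrm{int}\,P$, and a {\em seed} $\omega$ of independent $E_{r,j}\sim\mathrm{Exp}(1)$ and $\tau_r\sim\mathrm{Unif}[0,1]$
\State $M_0\gets I$
\For{$r=1,\dots,2L$}
\State $j_r\gets\arg\max_j\big\{\ln\big(\norm{\nabla a_j}_{M_{r-1}^{-1}}/a_j(x)\big)+E_{r,j}/L\big\}$
\State $s_r\gets\exp(\lfloor\ln a_{j_r}(x)-\tau_r\rfloor+\tau_r)$
\State $A_r\gets a_{j_r}/s_r$, \quad $u_r\gets\nabla A_r$, \quad $M_r\gets M_{r-1}+u_ru_r^\top$
\EndFor
\State\Return $M=M_{2L}$, \ $A=\sum_rA_r$, \ $V=\mathrm{span}(u_1,\dots,u_{2L})$, \ and the {\em signature} $(j_r,s_r)_{r\le2L}$
\end{algorithmic}
\end{algorithm}

If $P$ has no constraints, we take $M=I$, $A=0$, $V=\{0\}$ and the empty signature. Points outside $\mathrm{int}\,P$ have no signature. Note that $A_r\ge0$ on $P$ and $1\le A_r(x)\le e$. The matrix $M$ preserves $V$ and is the identity on $V^\perp$.

\begin{algorithm}[h]
\caption{\textsc{Trial} (One attempt to find a cut)}\label{alg trial}
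\begin{algorithmic}[1]
\State Draw $x\sim\gamma$, a seed $\omega$, and $\sigma$ with $\ln\sigma$ uniform in $[-2L,\ln\zeta]$. Reject if $x\notin\mathrm{int}\,P$.
\State Compute $M,A,V$ by Algorithm~\ref{alg metric}. Let $R=(I-\sigma^2M^{-1})^{1/2}$ and $\Psi(h)=Rx+\sigma M^{-1/2}h$.
\State Draw $h\sim\gamma$. {\em Accept} if $\Psi(h)$ has the same signature as $x$ under $\omega$, $y(x)=+1$, and $y(\Psi(h))=-1$. Otherwise reject. \label{line accept}
\State Draw $g_0\sim\gamma$. Let $\hat\chi$ be the average of $g\cdot\mathbf 1\{y(\Psi(\sqrt{1-\rho^2}\,g_0+\rho g))=+1\}$ over $8d/\zeta^2$ independent $g\sim\gamma$. \label{line chow}
\State Draw $t$ uniformly from $[-L^3,L^3]$.
\State\Return $a(z)=(M^{1/2}\hat\chi)\cdot(z-\proj_Vx)+t+\zeta A(z)$
\end{algorithmic}
\end{algorithm}

A rejected trial costs at most two queries, and only the accepted ones pay for Line~\ref{line chow}. This is why $d$ and $1/\eta$ are added in the query bound. The goal of this subsection is the following theorem.

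\begin{theorem}\label{th cut}
Let $P$ be admissible with $w\ge L^{80}\eta$. Then a trial is accepted with probability at least $10\eta$. Moreover, there are a set $\mathcal J$ of indices with $\sum_{i\in\mathcal J}w_i\ge w/2$, and disjoint events $\mathcal S_i$, such that for all $i\in\mathcal J$:
\begin{enumerate}[nosep]
\item $w_i\ge w/(4k)$ and $\Pr[\mathcal S_i\mid\text{accepted}]\ge2\mu w_i/w$;
\item on $\mathcal S_i$, the returned cut is safe and hits $i$.
\end{enumerate}
\end{theorem}

\subsubsection{Localizing Near a Facet}

Our main geometric tool says that a polytope keeps most of its Gaussian measure when it is shrunk by a factor $1-1/\poly(L)$. This is false for general convex sets. For example, the ball of radius $\sqrt d$ loses most of its measure when shrunk by a factor $1-2/\sqrt d$.

\begin{lemma}[Shrinking Lemma]\label{lm shrink}
Let $C$ be an $e^L$-polytope with $\gamma(C)\ge e^{-L}$. If $|q|\le L$ and $0\le\lambda\le L^{-5}$, then $\gamma((1-\lambda)C+\lambda q)\ge0.9\,\gamma(C)$.
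\end{lemma}

Nazarov's inequality and the convex influence bound of~\cite{DNS23} give additive estimates of this kind. We need a relative estimate, since our cells have polynomially small measure. The proof is in Appendix~\ref{app shrink}. In Appendix~\ref{app anchor} we apply the lemma twice to find many good starting points just inside each facet.

\begin{lemma}\label{lm anchor}
Let $P$ be admissible and $w_i\ge\eta/k$. Let $c$ and $\Sigma$ be the centroid and covariance of $W_i$. There is a set $X_i\subseteq P\cap K\cap\{G_i=G\}$ with $\gamma(X_i)\ge L^{-28}w_i/10$ such that every $x\in X_i$ satisfies the following.
\begin{enumerate}[label=(\roman*),nosep]
\item $a_j(x)\ge\alpha\,a_j(c)/2>0$ for all $j$.
\item $1-G_i(x)\le L^{-28}\norm{\nabla G_i}_\Sigma$.
\item For every reference point $o$ of $W_i$, we have $a_j(x)\le L^3a_j(o)$ for all $j$, and $f(o)\le L^6f(x)$ for every affine $f$ that is nonnegative on $P\cap K$.
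\item The distance from $x$ to each hyperplane $\{G_l=1\}$ is at least $e^{-L}$. The projection of $x$ onto the span of any $2L+1$ of the vectors $\nabla a_j,\nabla G_l$ has norm at most $L^2$.
\end{enumerate}
\end{lemma}

Let $D_l(z)=(1-G_l(z))/\norm{\nabla G_l}_{M^{-1}}$ be the signed distance from $z$ to the $l$-th hyperplane of $K$ in the metric $M$.

\begin{lemma}\label{lm metric}
Fix $x\in X_i$. With probability at least $1/2$, the seed {\em suits} $x$, meaning that:
\begin{enumerate}[label=(\alph*),nosep]
\item $\norm{\nabla a_j}_{M^{-1}}\le L^6a_j(x)$ for all $j$;
\item $D_i(x)\le\zeta$;
\item every $x'$ with $|a_j(x')-a_j(x)|\le L^{-3}a_j(x)$ for all $j$ has the same signature as $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Fact~\ref{fact lc}(e) and Lemma~\ref{lm anchor}(i), $\norm{u_r}_\Sigma=O(L^5)$ for every $r$. Lemma~\ref{lm det} gives an $r$ with $\norm{u_r}_{M_{r-1}^{-1}}=O(L^5)$. With probability at least $1-2Le^{-L}$, all the exponential variables in the seed are at most $2L$. The choice of $j_r$ then implies, for all $j$,
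\[
\norm{\nabla a_j}_{M^{-1}}/a_j(x)\le\norm{\nabla a_j}_{M_{r-1}^{-1}}/a_j(x)\le e^2\norm{u_r}_{M_{r-1}^{-1}}\le L^6 .
\]
For (b), $\Sigma\preceq I$ gives $\Sigma^{1/2}M\Sigma^{1/2}\preceq(1+O(L^{11}))I$. Hence $M^{-1}\succeq L^{-12}\Sigma$, and we apply Lemma~\ref{lm anchor}(ii).

For (c), passing from $x$ to $x'$ changes each $\ln a_j$ by at most $2L^{-3}$. So it suffices that, in every round, the winning score exceeds all others by more than $4L^{-3}$, and $\ln a_{j_r}(x)-\tau_r$ is farther than $2L^{-3}$ from the integers. Condition on the earlier rounds. Given the winner and the other scores, memorylessness shows that the winning margin stochastically dominates $\mathrm{Exp}(1)/L$. Each round therefore fails with probability $O(L^{-2})$, and there are $2L$ rounds.
\end{proof}

Now fix $x\in X_i$ and a seed that suits it. Let $v$ be one of the vectors $\nabla a_j,\nabla G_l$. The vector $(I-R)v$ lies in $V+\R v$ and has norm at most $\sigma^2|M^{-1}v|\le\sigma^2\norm{v}_{M^{-1}}$. By Lemma~\ref{lm anchor}(iv),
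\begin{equation}\label{eq drift}
|v\cdot(Rx-x)|\le\sigma^2L^2\norm{v}_{M^{-1}} .
\end{equation}
With probability at least $1-e^Le^{-L^2/2}$ over $h\sim\gamma$, we thus have $|a_j(\Psi(h))-a_j(x)|\le2\sigma L\norm{\nabla a_j}_{M^{-1}}$ for all $j$. Parts (a) and (c) of Lemma~\ref{lm metric} then give, for every $\sigma\le\zeta$,
\begin{equation}\label{eq pad}
\Pr_h[\Psi(h)\text{ has the same signature as }x]\ge1-\eta .
\end{equation}
Define the unit vectors $\nu_l=M^{-1/2}\nabla D_l$, so that $D_l(\Psi(h))=D_l(Rx)+\sigma\nu_l\cdot h$. Let
\[
Q=\{h:\Psi(h)\in K\},\qquad\chi=\E_{g\sim\gamma}\big[g\,\mathbf 1_Q(\sqrt{1-\rho^2}\,g_0+\rho g)\big].
\]
Line~\ref{line chow} of Algorithm~\ref{alg trial} estimates $\chi$. The random shift $g_0$ is needed because the Chow vector of $Q$ itself may vanish, for example when $Q$ is a slab.

\begin{lemma}\label{lm signal}
With probability $\Omega(L^{-6})$ over $\sigma$ and $g_0$, we have
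\begin{equation}\label{eq signal}
\gamma(Q)\le0.95,\qquad|\chi|\ge\rho/10,\qquad|\nu_l\cdot g_0|\le L/2\ \text{ for all }l.
\end{equation}
\end{lemma}

\begin{proof}
Let $s=\min_lD_l(x)$. By Lemmas~\ref{lm anchor}(iv) and~\ref{lm metric}(b), $s\in[e^{-L},\zeta]$. Put
\[
q(\sigma)=\Pr_h[\nu_l\cdot h+D_l(x)/\sigma\ge0\text{ for all }l].
\]
Then $q(s)\le0.85$ and $q(s/L)\ge0.99$, while $|dq/d\ln\sigma|=O(L)$ by~\eqref{eq chow}. So $q(\sigma)\in[0.86,0.94]$ with probability $\Omega(L^{-2})$. For such $\sigma$, \eqref{eq drift} and Fact~\ref{fact naz} give $\gamma(Q)\in[0.85,0.95]$.

Let $\psi(g_0)=\Pr_g[\sqrt{1-\rho^2}\,g_0+\rho g\in Q]$. Then $\E\psi^2=\Pr[h,h'\in Q]$, where $h,h'\sim\gamma$ and $h-h'\sim N(0,2\rho^2I)$. If $h\in Q$ and $h'\notin Q$, then either $h$ is within $\rho L$ of a hyperplane of $Q$, or $|\nu_l\cdot(h-h')|>\rho L$ for some $l$. By Fact~\ref{fact naz}, this has probability $O(L^{-1/2})$. Hence
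\[
\mathrm{Var}\,\psi\ge\gamma(Q)(1-\gamma(Q))-O(L^{-1/2})\ge0.04 .
\]
Since $\nabla\psi=\sqrt{1-\rho^2}\,\chi/\rho$, the Gaussian Poincar\'e inequality gives $\E|\chi|^2\ge0.04\rho^2$. As $|\chi|\le1$, we have $|\chi|\ge\rho/10$ with probability at least $0.03\rho^2$. The last condition in~\eqref{eq signal} fails with probability at most $2ke^{-L^2/8}$.
\end{proof}

\subsubsection{From a Chow Vector to a Cut}

The estimate $\hat\chi$ is accurate only in the local metric, and far from $x$ its error can be greatly magnified. The magnified part is a combination of old constraints, and the term $\zeta A$ in the cut absorbs it.

\begin{lemma}\label{lm valid}
Suppose that $x\in X_i$, the seed suits $x$, \eqref{eq signal} holds, and $|\hat\chi-\chi|\le\zeta$. Then with probability at least $L^{-24}/2$ over $t$, the cut is safe and hits $i$.
\end{lemma}

\begin{proof}
Let $t_l=D_l(\Psi(\sqrt{1-\rho^2}\,g_0))/(\sigma\rho)$. Then $\chi$ is the Chow vector of the polytope $\{g:\nu_l\cdot g+t_l\ge0\text{ for all }l\}$, so $\chi=\sum_l\beta_l\nu_l$ as in~\eqref{eq chow}. Define $f=\sum_l\beta_lD_l$. This function is nonnegative on $K$, and $\nabla f=M^{1/2}\chi$. By~\eqref{eq drift} and~\eqref{eq signal}, $D_l(x)\le\sigma\rho|t_l|+\sigma L$. Fact~\ref{fact naz} and~\eqref{eq chow} then give
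\begin{equation}\label{eq fx}
0\le f(x)=O(\zeta L^{3/2}).
\end{equation}
Let $x_V=\proj_Vx$. The component of $\nabla D_l$ orthogonal to $V$ lies in $V+\R\nabla G_l$ and has norm at most $\norm{\nabla D_l}_{M^{-1}}=1$. By Lemma~\ref{lm anchor}(iv), $|D_l(x)-D_l(x_V)|\le L^2$. Hence $|f(x_V)|=O(L^{5/2})$.

Next we decompose the estimation error. Let $v_0=M^{-1/2}(\hat\chi-\chi)$ and $\lambda_r=u_r\cdot v_0$. Then
\[
M^{1/2}(\hat\chi-\chi)=Mv_0=v_0+\sum_r\lambda_ru_r,\qquad|v_0|^2+\sum_r\lambda_r^2=v_0^\top Mv_0\le\zeta^2 .
\]
So the affine function $\tilde f(z)=f(z)+v_0\cdot z+\sum_r\lambda_rA_r(z)$ has gradient $M^{1/2}\hat\chi$. Since $|x_V|\le L^2$ and $A_r(x_V)=A_r(x)\le e$, we have $|\tilde f(x_V)|\le L^3/2$. With probability $\zeta L/(2L^3)=L^{-24}/2$, the number $t'=t-\tilde f(x_V)$ lies in $[\zeta L,2\zeta L]$. Assume that it does. The cut is
\[
a(z)=f(z)+\sum_r(\lambda_r+\zeta)A_r(z)+v_0\cdot z+t' .
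\]
The first two terms are nonnegative on $P\cap K$. There, $a(z)<0$ forces $v_0\cdot z<-\zeta L$, which has measure at most $e^{-L^2/2}$. So the cut is safe.

Let $o$ be a reference point of $W_i$. It lies in $P\cap K$, and $|o|\le L$ by Fact~\ref{fact lc}(b), as it is a convex combination of $b$ and $c^*$. The function $F=f+2\zeta A+3\zeta L$ is nonnegative on $P\cap K$. By Lemma~\ref{lm anchor}(iii) and~\eqref{eq fx},
\[
a(o)\le F(o)\le L^6F(x)\le\zeta L^8=L^{-14}.
\]
On the other hand, $\norm{u_r}_{M^{-1}}\le1$ gives $\norm{\nabla a}_{M^{-1}}\ge|\hat\chi|-2L\zeta\ge L^{-3}$. Finally, Lemmas~\ref{lm metric}(a) and~\ref{lm anchor}(iii) give $\norm{\nabla a_j}_{M^{-1}}\le L^6a_j(x)\le L^9a_j(o)$. So the cut hits $i$.
\end{proof}

\subsubsection{Robustness Analysis}

The matrix $M$ depends on $x$, so $\Psi(h)$ need not be Gaussian, and it could conceivably concentrate on corrupted points. Signatures rule this out.

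\begin{lemma}\label{lm smooth}
Fix $\omega$ and $\sigma$, and let $x,h\sim\gamma$ be independent. For every measurable $\phi\ge0$,
\[
\E\big[\mathbf 1\{x\text{ and }\Psi(h)\text{ have the same signature}\}\,\phi(\Psi(h))\big]\le\int_P\phi\,d\gamma .
\]
\end{lemma}

\begin{proof}
There are countably many signatures $\varsigma$, and each determines matrices $M_\varsigma$ and $R_\varsigma$. The vector $z_\varsigma=R_\varsigma x+\sigma M_\varsigma^{-1/2}h$ has law $\gamma$. The left side is at most $\sum_\varsigma\E[\mathbf 1\{z_\varsigma\text{ has signature }\varsigma\}\phi(z_\varsigma)]$, which equals the right side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th cut}]
Let $\xi(z)$ be the probability that $y(z)$ disagrees with $K$, so that $\int\xi\,d\gamma\le\eta$. Acceptance requires $y(x)=+1$, which has probability at most $\gamma(K)+\eta$. By Lemma~\ref{lm smooth}, its other requirements have probability at most $\gamma(P\setminus K)+\eta$. Lemma~\ref{lm shell} then gives
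\begin{equation}\label{eq acc}
\Pr[\text{accepted}]\le2L^8w .
\end{equation}

For $i$ with $w_i\ge w/(4k)$, let $\mathcal I_i$ be the event that $x\in X_i$, the seed suits $x$, \eqref{eq signal} holds, and the point $\Psi(h)$ of Line~\ref{line accept} lies outside $K$ and has the signature of $x$. These events are disjoint up to null sets, since $X_i\subseteq\{G_i=G\}$. By Lemmas~\ref{lm anchor}, \ref{lm metric} and~\ref{lm signal}, and by~\eqref{eq pad},
\[
\Pr[\mathcal I_i]=\Omega(L^{-34}w_i)\ge L^{-35}w_i .
\]

Let $\mathcal I=\bigcup_i\mathcal I_i$ and $\bar\xi=\E_g\,\xi(\Psi(\sqrt{1-\rho^2}\,g_0+\rho g))$. Call a trial in $\mathcal I$ {\em spoiled} if one of the two labels in Line~\ref{line accept} disagrees with $K$, or if $\bar\xi>\zeta^2/4$. The first case has probability at most $2\eta$ by Lemma~\ref{lm smooth}. The vector $\sqrt{1-\rho^2}\,g_0+\rho g$ has law $\gamma$ and is independent of $(x,\omega,\sigma)$. So Lemma~\ref{lm smooth} and~\eqref{eq pad} give $\E[\mathbf 1_{\mathcal I}\,\bar\xi]\le2\eta$. By Markov's inequality, a trial is spoiled with probability at most $2\eta+8\eta/\zeta^2\le9L^{44}\eta$.

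Let $\mathcal J$ consist of the indices with $w_i\ge w/(4k)$ and $\Pr[\mathcal I_i\text{ and spoiled}]\le L^{-35}w_i/2$. The other indices have total weight at most $w/4+18L^{79}\eta\le w/2$. An unspoiled trial in $\mathcal I$ is accepted, so $\Pr[\text{accepted}]\ge L^{-35}w/4\ge10\eta$.

Condition on an unspoiled trial in $\mathcal I_i$. By Cauchy--Schwarz, $|\E\hat\chi-\chi|\le\bar\xi^{1/2}\le\zeta/2$. Also $\E|\hat\chi-\E\hat\chi|^2\le\zeta^2/8$. So $|\hat\chi-\chi|\le\zeta$ with probability at least $1/2$. Let $\mathcal S_i$ be the event that $\mathcal I_i$ occurs, the trial is unspoiled, and the cut is safe and hits $i$. For $i\in\mathcal J$, Lemma~\ref{lm valid} gives $\Pr[\mathcal S_i]\ge L^{-59}w_i/8$. Dividing by~\eqref{eq acc} completes the proof.
\end{proof}

\subsection{Filtering the Cuts}\label{sec filter}

Most cuts may be unsafe, and testing them one at a time could lose a factor of $N$ in the error. Line~\ref{line filter} of Algorithm~\ref{alg main} instead charges a set of cuts once for each positive example that it removes. This is a maximum-weight closure problem: each cut earns a reward, and choosing it forces us to pay for the examples that it removes. One minimum cut computation solves it exactly~\cite{Pic76}.

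\begin{proof}[Proof of Theorem~\ref{th known}]
Each phase makes at most $3N/\eta+8Nd/\zeta^2$ queries and adds at most $N$ constraints. This gives the bounds on queries, time and size.

We first show that little of $K$ is lost. The empty set of cuts has value $0$, so the chosen set has $\cost(S)\le16\eta/\mu$. A fixed set whose expected cost exceeds $32\eta/\mu$ meets this bound with probability at most $e^{-4N}$. By a union bound over the $2^N$ sets, with probability at least $1-e^{-N}$ the phase decreases $\gamma(P\cap K)$ by at most $32\eta/\mu+\eta\le L^{69}\eta$. If this happens in every phase, then $\gamma(K\setminus P)\le L^{73}\eta$ throughout, and $P$ stays admissible.

Next consider a phase that starts with $P$ admissible and $w\ge L^{80}\eta$. By Theorem~\ref{th cut} and Chernoff bounds, the following hold with probability $1-e^{-\Omega(L^2)}$:
\begin{itemize}[nosep]
\item the phase is not skipped;
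\item for each $i\in\mathcal J$, at least $\mu Nw_i/w$ of the accepted trials lie in $\mathcal S_i$;
\item the set $S_0$ of safe cuts, whose expected cost is at most $\eta+Ne^{-L^2/2}\le2\eta$, has $\cost(S_0)\le4\eta$.
\end{itemize}
Cost is subadditive, and $S$ is at least as good as $S\cup S_0$. Therefore $|S_0\setminus S|\le\mu N/4$. The indices $i\in\mathcal J$ for which $S$ contains no cut from $\mathcal S_i$ thus have total weight at most $w/4$. So the phase hits indices of total weight at least $w/4$.

Let $n_i$ be the number of phases so far that added a cut hitting $i$, and let $\Phi=\sum_iw_i(2L^2+1-n_i)$. By Lemma~\ref{lm hits}, $w\le\Phi\le3L^2w$. No $w_i$ ever increases, so each phase that starts with $w\ge L^{80}\eta$ multiplies $\Phi$ by at most $1-1/(12L^2)$. After $L^4$ phases we must have $w<L^{80}\eta$. Since $\gamma(K)>2L^{88}\eta$, Lemma~\ref{lm shell} gives $\gamma(P\setminus K)\le2L^{88}\eta$. Hence
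\[
\err(P)\le\eta+L^{73}\eta+2L^{88}\eta\le L^{89}\eta .
\]
The total failure probability is $L^4e^{-\Omega(L^2)}\le1/3$.
\end{proof}

\appendix
\section*{Appendix}

Appendix~\ref{app shell} proves Lemma~\ref{lm shell}. Appendix~\ref{app geometry} proves the Shrinking Lemma and Lemma~\ref{lm anchor}. Appendix~\ref{app main} derives Theorem~\ref{th main} from Theorem~\ref{th known}.

\section{Omitted Proof from Section~\ref{sec progress}}\label{app shell}

\begin{proof}[Proof of Lemma~\ref{lm shell}]
The function $\phi(s)=\gamma(P\cap\{G\le s\})$ is nondecreasing, and it is log-concave by Fact~\ref{fact lc}(a). It satisfies $\phi(1+\alpha)=\phi(1)+w$ and $\phi(1)\ge0.9\gamma(K)$. Let $u=L^7w/\phi(1)$. If $u\ge1/2$, then $\gamma(K)\le L^8w$ and we are done. Otherwise log-concavity gives
\[
\phi(L^2)\le\phi(1)e^u\le\phi(1)+2L^7w\le2\gamma(K).
\]
It remains to show that $\gamma(P)\le\phi(L^2)+\eta$.

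Let $C=P\cap\{G\le L^2\}$. Under $\gamma_K$, the function $G_i$ has mean $0$ and is at most $1$. So $\E_{\gamma_K}|G_i|\le2$ and $\gamma_K(|G_i|>20)\le0.1$. It follows that $\gamma_C(|G_i|\le20)\ge0.4$. By Fact~\ref{fact lc}(d), $\E_{\gamma_C}G_i^2=O(1)$, and then
\[
\gamma_C(G>L^2-1)\le2ke^{-\Omega(L^2)}=e^{-\Omega(L^2)}.
\]
By concavity, the slope of $\ln\phi$ beyond $L^2$ is at most $e^{-\Omega(L^2)}$. Hence $\phi(e^{2L})\le\phi(L^2)+e^{-\Omega(L^2)}$. Finally, parts (f) and (b) of Fact~\ref{fact lc} give $|\nabla G_i|\le2e^L$ and $|b|\le L$. Therefore $\gamma(G>e^{2L})\le e^{-L^2}$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec cut}}\label{app geometry}

Both proofs use the fact that a Gaussian vector has a small projection onto every subspace spanned by a few normals. Given at most $e^L$ vectors, let
\[
Y(g)=\max_V\big(|\proj_Vg|^2-8L\dim V\big)\ge0,
\]
where $V$ ranges over the spans of their subsets, including $\{0\}$. There are at most $e^{Ln}$ such subspaces of dimension $n$, and each has $\E\exp(|\proj_Vg|^2/4)=2^{n/2}$. Hence
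\begin{equation}\label{eq Y}
\E_{g\sim\gamma}\,e^{Y(g)/4}\le\sum_{n\ge0}e^{Ln}2^{n/2}e^{-2Ln}\le2,\qquad\text{and so}\qquad\E Y\le3 .
\end{equation}

\subsection{Proof of Lemma~\ref{lm shrink}}\label{app shrink}

We first show that a shrunken copy of $C$ is still close to a typical Gaussian point. We then turn closeness into a weak lower bound on measure, and finish by interpolation.

\paragraph{Step 1: Distance under scaling.}
Let $Q$ be an $e^L$-polytope with nonempty interior. Let $\Pi$ be the nearest-point map onto $Q$, and let $D(x)=|x-\Pi x|$. Up to a null set, $\R^d$ splits into finitely many open pieces, one for each face of $Q$, on which $\Pi$ is the orthogonal projection onto the affine hull of that face. On such a piece, let $V(x)$ be the span of the normals of the constraints that are tight on the face, and let $n(x)=\dim V(x)$. Then $x-\Pi x\in V(x)$, and the derivative of $x\mapsto x-\Pi x$ is $\proj_{V(x)}$.

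For $s\in[1,2]$ and $g\sim\gamma$, put $\Delta(s)=\E D(sg)^2$ and $\bar n(s)=\E\,n(sg)$. Define $Y$ using the normals of $Q$. The map $\Pi$ is Lipschitz, so we may use Gaussian integration by parts, as in~\cite{MW00}. Together with Cauchy--Schwarz and~\eqref{eq Y}, this gives
\[
s\,\bar n(s)=\E\big[g\cdot(sg-\Pi(sg))\big]\le\E\big[|\proj_{V(sg)}g|\,D(sg)\big]\le\sqrt{(8L\bar n(s)+3)\,\Delta(s)} .
\]
The first expectation also equals $\Delta'(s)/2$. Consequently
\begin{equation}\label{eq ode}
\bar n(s)\le9L(\Delta(s)+1),\qquad\Delta'(s)\le36L(\Delta(s)+1).
\end{equation}
For $Q=C$, Fact~\ref{fact lc}(b) gives $\Delta(1)\le2L$. Integrating~\eqref{eq ode} up to $s=(1-2/L)^{-1}$ gives $\Delta(s)=O(L)$. Hence $\E\,\dist(g,(1-2/L)C)^2=O(L)$.

\paragraph{Step 2: From distance to measure.}
Let $c$ be the centroid of $C$, and now take
\[
Q=(1-2/L)C+(c+q)/L .
\]
The translation has norm at most $2$, so $\E D(g)^2=O(L)$. By~\eqref{eq ode} with $s=1$, $\E\,n(g)=O(L^2)$. Markov's inequality gives a set $E$ with $\gamma(E)\ge1/2$ on which $D^2=O(L)$, $n=O(L^2)$ and $Y=O(1)$. In particular, $|\proj_{V(x)}x|^2=O(L^3)$ on $E$.

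Consider the map $T(x)=\Pi x+e^{-2L}(x-\Pi x)$. It is injective, because $\Pi T=\Pi$. It is piecewise affine, with Jacobian $e^{-2Ln(x)}$. The vector $Tx-x$ lies in $V(x)$ and has norm at most $D(x)$, so $|Tx|^2\le|x|^2+O(L^2)$ on $E$. A change of variables gives $\gamma(T(E))\ge e^{-O(L^3)}$.

Every point of $T(E)$ is within distance $O(\sqrt Le^{-2L})\le e^{-L}/(2L)$ of $Q$. By Fact~\ref{fact lc}(f), $C$ contains the ball of radius $e^{-L}/2$ around $c$. Therefore
\[
T(E)\subseteq(1-2/L)C+C/L+q/L=(1-1/L)C+q/L=:C_0 .
\]

\paragraph{Step 3: Interpolation.}
We have $(1-\lambda)C+\lambda q=(1-\lambda L)C+\lambda LC_0$. By Fact~\ref{fact lc}(a), this set has measure at least $\gamma(C)\gamma(C_0)^{\lambda L}\ge\gamma(C)e^{-O(\lambda L^4)}\ge0.9\gamma(C)$. \qed

\subsection{Proof of Lemma~\ref{lm anchor}}\label{app anchor}

For an affine function $f$, let $\bar f=f+f(b)(G_i-1)$. This function is affine, vanishes at $b$, and satisfies $\bar f(z)=G_i(z)f(\pi_i(z))$ on $W_i$. If $f$ is nonnegative on $P\cap K$, then $\bar f\ge\max\{f,0\}$ on $W_i$, and $\bar f\le f$ on $K$.

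\paragraph{Construction.}
Put $\theta=\norm{\nabla G_i}_\Sigma$. Let $Z\subseteq W_i$ be the set of points $z\in(1-\alpha)W_i+\alpha c$ such that
\[
|G_i(z)-G_i(c)|\le2\theta\qquad\text{and}\qquad\bar a_j(z)\le L^2\,\bar a_j(c)\ \text{ for all }j .
\]
By Lemma~\ref{lm shrink}, Chebyshev's inequality, and Fact~\ref{fact lc}(d,e),
\[
\gamma(Z)\ge(0.9-0.25-e^{-\Omega(L^2)})w_i\ge w_i/2 .
\]
Split $Z$ into $4L^{28}$ slices according to the value of $G_i$, each of width $L^{-28}\theta$. Some slice $Z'$ has $\gamma(Z')\ge L^{-28}w_i/8\ge e^{-L}$, and it is an $e^L$-polytope. Let $s=\sup_{Z'}G_i\in[1,1+\alpha]$. By Lemma~\ref{lm shrink} again, the set $b+(Z'-b)/s$ has measure at least $0.9\gamma(Z')$.

Let $X_i$ consist of the points of this set that satisfy (iv). By~\eqref{eq Y}, the points violating (iv) have measure at most $ke^{-L}+2e^{-L^3}$. This is negligible compared with $L^{-28}w_i\ge\eta^2/k$, so $\gamma(X_i)\ge L^{-28}w_i/10$.

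\paragraph{Properties.}
Let $x=b+(z-b)/s$ with $z\in Z'$. Then $G(x)=G_i(x)=G_i(z)/s\in[1-L^{-28}\theta,1]$, which gives $x\in K$ and (ii). Since $z\in(1-\alpha)W_i+\alpha c$, every affine function that is nonnegative on $W_i$ is at least $\alpha$ times as large at $z$ as at $c$. In particular $a_j(x)\ge a_j(z)/s\ge\alpha a_j(c)/2$, which gives $x\in P$ and (i).

For (iii), let $o=\pi_i(c^*)$ be a reference point, and let $f$ be affine and nonnegative on $P\cap K$. By Fact~\ref{fact lc}(e),
\[
f(o)\le\bar f(c^*)\le2\bar f(c)\le\frac2\alpha\bar f(z)=\frac{2s}\alpha\bar f(x)\le L^6f(x).
\]
For the other inequality, apply Fact~\ref{fact lc}(e) to $G_i-1$. It gives $s-1\le G_i(c)-1+2\theta=O(G_i(c)-1)$, and hence $(s-1)a_j(b)=O(\bar a_j(c))$. Therefore
\[
a_j(x)\le a_j(z)+(s-1)a_j(b)\le O(L^2)\,\bar a_j(c)\le O(L^2)\,\bar a_j(c^*)\le L^3a_j(o).
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{th main}}\label{app main}

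Write $L(\eta)$ for the value of $L$ at noise bound $\eta$. Let $\eta_0\le1$ be the largest power of two with $L(\eta_0)^{89}\eta_0\le\eps/8$, so that $\eta_0\ge\eps/\polylog(k/\eps)$. For each power of two $\eta\in[\eta_0,1]$, run Algorithm~\ref{alg main} independently $O(\log(1/\delta))$ times. Collect the outputs, together with $\emptyset$, in a list $\mathcal C$. The bounds on queries, time and size in Theorem~\ref{th known} hold whether or not $\eta$ is a valid noise bound.

If $\opt<\eta_0$, apply Theorem~\ref{th known} with $\eta=\eta_0$. Otherwise apply it with the power of two in $(\opt,2\,\opt]$, noting that $\opt\le1/2$. With probability at least $1-\delta/2$, some member of $\mathcal C$ has error at most $\eps/8+O(\opt\cdot\ln^{89}(2k/\opt))$.

Finally, query $O(\log(|\mathcal C|/\delta)/\eps)$ fresh points from $\gamma$, and return the member of $\mathcal C$ with the least empirical error. By Chernoff bounds, with probability at least $1-\delta/2$, every $P\in\mathcal C$ has empirical error between $\err(P)/2-\eps/16$ and $2\,\err(P)+\eps/16$. The returned polytope then has error at most
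\[
4\min_{P\in\mathcal C}\err(P)+\eps/4\le O\big(\opt\cdot\ln^{89}(2k/\opt)\big)+\eps .
\]
It has $k\cdot\polylog(k/\eps)$ facets, and the total number of queries is $k(d+1/\eps)\,\polylog(k/(\eps\delta))$. \qed

\end{document}
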